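# Exact Asymptotic Sample Complexity of Best-Arm Identification with Noisy Actuation for Finite Instance Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner must identify the best arm of a bandit from a known finite class, but it reaches the agent that pulls the arms only through a discrete memoryless channel (DMC). The learner sees only the rewards, and the agent sees only the channel outputs. We assume a known DMC of positive Shannon capacity and square-integrable reward log-likelihood ratios. We determine the optimal sample complexity, over all codes and all stateful agents, to first order as the error probability vanishes. For a common deadline the answer is a single-letter formula. For expected stopping times we characterize the whole achievable region. The worst-case slowdown over all such classes equals the smallest list size at which the channel has positive zero-error list capacity.

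## I. Introduction

Karakas, Hanna, Yang and Fragouli [1] introduced best-arm identification (BAI) with commands sent over a DMC. They gave schemes based on zero-error codes and asked when guarantees can be freed from the channel's transition probabilities. They proposed positivity of the zero-error capacity as the threshold.

This leaves open how many pulls an optimal system needs over a given channel. Without zero-error codes, the learner cannot be sure which experiment it is observing. It can check on the agent only through the rewards, and their laws are what it is trying to learn.

We answer the question in Chernoff's setting [2], where the instance lies in a known finite class. All results are first order in $\log(1/\delta)$, where $\delta$ is the error probability. They assume a known channel of positive Shannon capacity, an agent that does not see rewards, and the moment condition in Assumption 1.

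- **Case 1 (Common deadline).** The shortest deadline that can be met with high probability on every instance is $(1+o(1))\log(1/\delta)/\Gamma(W)$, for a single-letter quantity $\Gamma(W)$ (Theorem 1). This extends to compact Gaussian classes with unique best arms.
- **Case 2 (Instance-dependent stopping times).** The achievable vectors of expected stopping times form the closed convex hull of a set defined by a finite-dimensional recursion (Theorem 2). Unlike in the noiseless problem, there may be no protocol that is optimal on all instances at once.
- **Case 3 (Worst case over classes).** The supremum of the slowdown over all finite classes is the channel's zero-error list size $L(W)$ (Theorem 3). Positive zero-error capacity is therefore exactly the condition for no loss on any class. A bounded loss needs only that no output be reachable from every input.

The optimal agent has two modes. It obeys while the received symbols look like a valid command. Otherwise it pulls the arms most likely to expose a wrong conclusion, weighing all the commands that might have been sent. The converse shows that no adaptive use of the rewards does better.

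**Related Work.** With exact actuation, optimal rates go back to Chernoff [2]; see [3], [4] for active hypothesis testing and [5], [6] for BAI. Uncertainty in the executed action has been studied for erasures [7], [8], for fixed randomized arm selection [9], and for adversarially corrupted commands [10]. To our knowledge, no earlier work gives the exact complexity when both the code and the agent are optimized for a general DMC.

The rewards act as a noisy feedback link. Burnashev [11] found the optimal variable-length coding exponent with perfect feedback, while with noisy feedback mostly bounds are known, e.g., [12]. Our problem differs in that the sender makes the final decision.

Our scheme borrows the guess-then-verify structure of [13], [14]. Responding to soft information block by block resembles the relay protocol of [15]. The agent's strategy uses ideas from Blackwell approachability [16] and Pontryagin's backward construction for differential games [17]. Zero-error list capacity is due to Elias [18].

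**Paper Organization.** Section II sets up the problem. Sections III–V treat the three cases, and the appendices contain the full proofs.

## II. Model and Objectives

### A. Bandit instances

The arms are $\mathcal K=\{0,\dots,K-1\}$. An instance $\theta$ gives arm $a$ a reward law $\nu_\theta^a$ with finite mean. The true instance lies in a known finite set $\Theta$ of distinct instances, each with a unique best arm $a^\star(\theta)$. The set of *rival pairs*
$$\mathcal R=\{(\theta,\lambda)\in\Theta^2:a^\star(\theta)\ne a^\star(\lambda)\}$$
is assumed nonempty.

**Assumption 1.** The laws $\nu_\theta^a$ are mutually absolutely continuous, and each $\log(d\nu_\theta^a/d\nu_\lambda^b)$ has a finite second moment under $\nu_\theta^a$.

This covers Gaussian rewards and Bernoulli rewards with means in $(0,1)$. With $D$ denoting relative entropy in nats, put
$$d_{\theta\lambda}(a,b)=D(\nu_\theta^a\,\|\,\nu_\lambda^b),$$
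and let $d_{\max}$ be the largest of these numbers. Write $\ell=\log(1/\delta)$. With exact actuation, the optimal expected number of pulls on $\theta$ is $(1+o(1))\ell/\gamma_\theta$ [2], [3], where
$$\gamma_\theta=\max_{p}\min_{\lambda:(\theta,\lambda)\in\mathcal R}\sum_a p(a)\,d_{\theta\lambda}(a,a)$$
and $p$ ranges over distributions on $\mathcal K$. Let $\Gamma_{\rm clean}=\min_\theta\gamma_\theta$.

### B. Actuation channel and protocols

The channel $W:\mathcal X\to\mathcal Y$ is known and has finite alphabets and rows $W_x=W(\cdot\mid x)$. Throughout, its Shannon capacity is positive, meaning that two rows differ. The arm channel of [1] is the case $\mathcal X=\mathcal Y=\mathcal K$.

A protocol may use a shared random seed $\omega$, which also covers private randomization. Round $t$ proceeds as follows.

1. The learner sends $X_t$, a function of $(\omega,r_1,\dots,r_{t-1})$.
2. The agent receives $Y_t\sim W_{X_t}$ and pulls $A_t$, a function of $(\omega,Y_1,\dots,Y_t)$.
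3. The learner observes $r_t\sim\nu_\theta^{A_t}$.

The learner stops at a time $\tau$ and names an arm. The protocol is *$\delta$-correct* if, on every $\theta\in\Theta$, it stops almost surely and errs with probability at most $\delta$.

### C. Objectives

Let $N(\delta,\eta)$ be the least $n$ for which some $\delta$-correct protocol has $\Pr_\theta(\tau\le n)\ge1-\eta$ for all $\theta$.

Call $m\in[0,\infty)^\Theta$ *achievable* if some family of $\delta$-correct protocols satisfies
$$\limsup_{\delta\to0}\mathbb E_\theta[\tau]/\ell\le m_\theta\qquad\text{for all }\theta.$$

### D. Zero-error list size and typewriter channels

Let $L(W)$ be the largest $k$ such that any $k$ inputs, with repetitions allowed, have a common possible output. Set $L(W)=\infty$ if one output is possible from all inputs. This is the smallest list size with positive zero-error list capacity [18]. In particular, $L(W)=1$ exactly when the zero-error capacity is positive.

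The one-sided typewriter channel on $q$ letters adds $1$ modulo $q$ with probability $\varepsilon\in(0,1)$. It has $L=1$ for $q\ge4$, $L=2$ for $q=3$, and $L=\infty$ for $q=2$.

## III. Case 1: A Common Deadline

For $S\subseteq\Theta$, a *label* is a tuple $u=(x_\theta,a_\theta)_{\theta\in S}\in(\mathcal X\times\mathcal K)^S$. It describes one time slot: if the learner's guess is $\theta$, it sends $x_\theta$ and wants arm $a_\theta$ pulled. A *design on $S$* is a distribution $P$ giving every label positive probability.

For a design on $\Theta$, define
$$\Gamma_1(P)=\min_{\sigma\in\Theta,\ (\theta,\lambda)\in\mathcal R}\mathbb E_P\Big[D(W_{x_\sigma}\|W_{x_\theta})+d_{\theta\lambda}(a_\theta,a_\sigma)\Big],\tag{1}$$
$$\Gamma_2(P)=\inf_{w}\ \mathbb E_P\Big[-\log\sum_{y}\prod_{\theta}W(y\mid x_\theta)^{w_\theta}+\max_{b\in\mathcal K}\sum_{(\theta,\lambda)\in\mathcal R}w_{\theta\lambda}\,d_{\theta\lambda}(a_\theta,b)\Big].\tag{2}$$
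Here $w$ ranges over distributions on $\mathcal R$, and $w_\theta=\sum_\lambda w_{\theta\lambda}$. Infinite values are allowed, with $0^0=1$ and $0\cdot\infty=0$. Finally, let
$$\Gamma(W)=\sup_P\ \min\{\Gamma_1(P),\Gamma_2(P)\}.\tag{3}$$

**Theorem 1.** *Let $\Theta$ be a finite class satisfying Assumption 1, and let $W$ have positive capacity. Then $0<\Gamma(W)\le\Gamma_{\rm clean}$, and for every $0<\eta<1/|\Theta|$,*
$$\lim_{\delta\to0}\frac{N(\delta,\eta)}{\log(1/\delta)}=\frac1{\Gamma(W)}.$$
*Deterministic protocols attain the limit.*

*Proof sketch.* Suppose the learner is verifying $\theta$ while the truth is $\lambda$. The outputs may look like the command for some $\sigma$, which the agent must then obey. The exponent of this error is (1). Otherwise the agent is free to choose its arms, and its best choice gives (2) by minimax duality. The full proof is in App. C.

**Corollary 1.** *Let $\Theta\subset\mathbb R^K$ be a compact set of mean vectors of unit-variance Gaussian bandits. Suppose each has a unique best arm and $\mathcal R\neq\emptyset$. Let $W$ have positive capacity, and let $\Gamma(W)$ be the infimum of (3) over finite subclasses containing a rival pair. Then both $\liminf_{\delta\to0}N(\delta,\eta)/\ell$ and $\limsup_{\delta\to0}N(\delta,\eta)/\ell$ tend to $1/\Gamma(W)$ as $\eta\to0$.*

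This applies, for example, to compact classes of linear or unimodal bandits. The next result evaluates (3) for the problem of finding one raised arm. Both are proved in App. E.

**Proposition 1.** *Let $\Theta=\mathcal K$ and $\nu_\theta^a=\mathcal N(\Delta\mathbf 1\{a=\theta\},1)$ with $\Delta>0$, so that $\Gamma_{\rm clean}=d:=\Delta^2/2$. Fix $W$ of positive capacity, and put*
$$\kappa=\sup_{p}\sum_{x,x'}p(x)p(x')D(W_x\|W_{x'}),$$
*where $p$ ranges over input distributions. Then*
$$\lim_{K\to\infty}\frac{\Gamma_{\rm clean}}{\Gamma(W)}=\max\Big\{1,\ \frac{4}{1+\sqrt{1+8\kappa/d}}\Big\}.$$

*Example (binary typewriter).* Here $\kappa=\frac12(1-2\varepsilon)\log\frac{1-\varepsilon}{\varepsilon}$. For $\Delta=1$, the limiting slowdown is exactly $1$ up to $\varepsilon\approx0.176$. It is about $1.37$ at $\varepsilon=0.3$ and tends to $2$ as $\varepsilon\to1/2$.

**Remark 1 (The role of structure).** For Gaussian classes, let $T^\star(\theta)$ be the characteristic time of [5], whose alternatives are all vectors in $\mathbb R^K$ with another best arm. Draw the $a_\theta$ independently from the corresponding optimal allocations. Constant vectors are limits of alternatives, so (1) and (2) are both at least $\min_\theta1/T^\star(\theta)$. Thus, for the common deadline, noise can remove only the savings that come from knowing the class.

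## IV. Case 2: Instance-Dependent Stopping Times

### A. The achievable region

Give each instance a deadline $T_\theta>0$, in units of $\ell$. Let $s_1<\dots<s_J$ be the distinct deadlines and $s_0=0$. Phase $j$ has length $h_j=s_j-s_{j-1}$ and concerns the guesses in $\Theta_j=\{\theta:T_\theta\ge s_j\}$.

Choose a design $P_j$ on $\Theta_j$ for each phase. Let $Q(y\mid u)$ describe the outputs and $\alpha(b\mid u)$ the agent's arms, given the label. Define $g_j(Q,\alpha)\in[0,\infty]^{\mathcal R}$ by
$$g_j(Q,\alpha)_{\theta\lambda}=h_j\,\mathbb E_{P_j}\Big[D\big(Q(\cdot\mid u)\|W_{x_\theta}\big)+\sum_b\alpha(b\mid u)\,d_{\theta\lambda}(a_\theta,b)\Big]\tag{4}$$
if $\theta\in\Theta_j$, and by $0$ otherwise. This is the error exponent earned in phase $j$ against accepting $\theta$ when $\lambda$ is true.

For $\sigma\in\Theta_j$, let $g_j^\sigma$ be the value of (4) for the *obedient kernels* $Q(\cdot\mid u)=W_{x_\sigma}$ and $\alpha(a_\sigma\mid u)=1$. Define sets backwards by
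$$V_J=[1,\infty]^{\mathcal R},\qquad V_{j-1}=\big\{v\in[0,\infty]^{\mathcal R}:\ \forall Q\ \exists\alpha\ \ v+g_j(Q,\alpha)\in V_j\big\}.\tag{5}$$
Call $T=(T_\theta)$ *feasible* if the designs can be chosen so that
$$0\in V_0,\qquad g_1^\sigma+\dots+g_j^\sigma\in V_j\quad(1\le j\le J,\ \sigma\in\Theta_j).\tag{6}$$
In words, after obeying any command for any number of phases, the agent can still bring every exponent up to $1$, whatever it receives next.

**Theorem 2.** *Let $\Theta$ be a finite class satisfying Assumption 1, and let $W$ have positive capacity. The set of achievable vectors is the closed convex hull of the feasible vectors.*

The theorem follows from the next two propositions, which hold under the same assumptions (App. C).

### B. Achievability: obey or defend

**Proposition 2.** *Let $T$ be feasible and $c>1$. For all small $\delta$ there are deterministic $\delta$-correct protocols such that, for every $\theta$,*
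$$\Pr\nolimits_\theta(\tau\le cT_\theta\ell)\to1\qquad\text{and}\qquad\limsup_{\delta\to0}\mathbb E_\theta[\tau]/\ell\le cT_\theta.$$

> **Algorithm 1: One attempt of Obey-or-Defend**
>
> 1. **Explore.** The agent briefly samples every arm, and the learner forms a guess $\theta$.
> 2. **Transmit.** The learner sends the symbols $x_\theta$ along a public sequence of labels, divided into blocks. The agent acts with a delay, so it sees a whole block before playing it.
> 3. **Obey.** If all blocks so far look like the command for the same $\sigma$, the agent pulls the arms $a_\sigma$.
> 4. **Defend.** Otherwise it computes the empirical kernel $Q$ of the block and plays a response $\alpha$ supplied by (5).
> 5. **Verify.** At its deadline, the learner outputs $a^\star(\theta)$ if the rewards pass a test for $\theta$. Otherwise it waits for the next attempt.

*Proof sketch.* The sets $V_j$ are convex, so good responses in the individual blocks combine into a good response for the phase. For every output sequence, either the sequence is unlikely or the arms it induces make a false verification unlikely. The full proof is in App. A.

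### C. Converse: a shadow agent

**Proposition 3.** *Let $T$ be infeasible and $0<c<1$. Take any family of $\delta$-correct protocols. Run one copy on each $\theta\in\Theta$, with a common seed and otherwise independently, and let $\tau_\theta$ be the stopping time of copy $\theta$. Then, as $\delta\to0$,*
$$\Pr(\tau_\theta\le cT_\theta\ell\ \text{ for all }\theta)\to0.$$

*Proof sketch.* In each round, the inputs and arms of all the copies form a label. We feed an additional *shadow agent* with artificial outputs drawn from a kernel applied to that label. Its single arm sequence must protect all rival pairs at once, and infeasibility says that it fails for some $(\theta,\lambda)$. A change of measure then connects the learner of copy $\theta$ to the shadow agent on instance $\lambda$. The full proof is in App. B.

**Remark 2 (Instances compete).** The clean cost $1/\gamma_\theta$ is attainable on any one instance: the agent starts with its optimal allocation unprompted, the learner tests $\theta$, and Algorithm 1 is the fallback. However, if $\Gamma(W)<\Gamma_{\rm clean}$, the vector $(1/\gamma_\theta)_\theta$ is not achievable.

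To see this, take $\sigma=\theta$ and $s_j=T_\theta$ in (6), which gives $T_\theta\ge1/\gamma_\theta$ for every feasible $T$. So $(1/\gamma_\theta)_\theta$ lies in the closed convex hull only if it is a limit of feasible vectors. Proposition 2 and Theorem 1 would then give $\Gamma(W)\ge\Gamma_{\rm clean}$.

## V. Case 3: The Worst Case over Classes

Define the best slowdown that can be guaranteed on all instances of a class by
$$\Pi(W,\Theta)=\inf_{m\text{ achievable}}\ \max_\theta\ m_\theta\gamma_\theta .$$
On a fixed class, the cost of noise can depend on the transition probabilities, as Proposition 1 shows. The worst case depends only on which transitions are possible.

**Theorem 3.** *For every $W$ of positive capacity,*
$$\sup_\Theta\Pi(W,\Theta)=\sup_\Theta\frac{\Gamma_{\rm clean}}{\Gamma(W)}=L(W).$$
*The suprema are over finite classes satisfying Assumption 1, with any number of arms. They are unchanged if only unit-variance Gaussian classes are allowed.*

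*Proof sketch.* At most $L(W)$ guesses are compatible with the outputs, and a defending agent divides its time among them. Conversely, any $L(W)$ commands can be confused at a bounded cost per round. We construct a class in which each of them needs its own arm. The full proof is in App. D.

*Example (ternary typewriter).* This channel has zero-error capacity zero. Its worst-case first-order slowdown is nevertheless exactly $2$ for every $\varepsilon\in(0,1)$.

## Appendix A: Proof of Proposition 2

Fix designs satisfying (6). Fix $c_0\in(1,c)$ and put $n=c_0\ell$. Choose an integer $M$ so large that, with $\zeta=s_J(1+Kd_{\max})/M$,
$$c_0(1-\zeta)>1,\qquad c_0(T_\theta+s_J/M)<cT_\theta\quad\text{for all }\theta.\tag{7}$$
The designs and $M$ stay fixed as $\delta\to0$.

### Step 1: The schedule

Phase $j$ consists of $M$ blocks. For each label $u$ on $\Theta_j$, each of these blocks contains
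$$n_j(u)=M\big\lceil nh_jP_j(u)/M^2\big\rceil\ \ge\ nh_jP_j(u)/M$$
slots labelled $u$. Number all slots consecutively, and let $u_i$ be the label of slot $i$. The phases with $\theta\in\Theta_j$ occupy the first $n_\theta=nT_\theta+O(1)$ slots. The longest block has length $G\le ns_J/M+O(1)$.

An attempt starts with the agent pulling each arm $\lceil\sqrt n\rceil$ times in a public order. Let $\theta$ be the maximum-likelihood instance. In the $i$-th subsequent round, the learner sends $x_\theta(u_i)$ if $i\le n_\theta$, and a fixed symbol otherwise.

The agent plays slot $i$ in round $i+G$, by which time it has received the entire block containing that slot. In the first $G$ rounds it pulls a fixed arm. If the learner does not stop, both parties restart after the last slot of phase $J$ is played. Attempts are thus independent and identically distributed, with a fixed length $O(n)$.

### Step 2: The agent

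For a block in phase $j$, let $\widehat Q(\cdot\mid u)$ be the empirical distribution of the outputs in its slots labelled $u$. The block *matches* $\sigma\in\Theta_j$ if $\|\widehat Q(\cdot\mid u)-W_{x_\sigma}\|_\infty\le\rho$ for all $u$.

Choose $\rho>0$ smaller than half the distance between any two distinct rows of $W$. For $\sigma\ne\sigma'$, some label assigns them distinct rows, so a block matches at most one instance. Decrease $\rho$ until, for all $x,x'$ and all distributions $q$,
$$\|q-W_{x'}\|_\infty\le\rho\quad\Longrightarrow\quad D(q\|W_x)\ge D(W_{x'}\|W_x)-1/M.\tag{8}$$
If the right side is finite, this is possible by lower semicontinuity. If it is infinite, it suffices that $\rho$ be smaller than every positive entry of $W$.

The agent assigns a vector *credit* to each block. Let $v_j$ be the total credit of phases $1,\dots,j$, with $v_0=0$. A block in phase $j$ is handled as follows.

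- If it and all earlier blocks of the attempt match the same $\sigma$, the agent plays $a_\sigma(u)$ in the slots labelled $u$. The credit is $g_j^\sigma/M$.
- Otherwise the agent picks, by a fixed rule, an $\alpha$ with $v_{j-1}+g_j(\widehat Q,\alpha)\in V_j$. The credit is $g_j(\widehat Q,\alpha)/M$. It rounds $\alpha$ to a kernel $\alpha'$ whose entries are multiples of $1/M$ and differ from those of $\alpha$ by at most $1/M$. It plays arm $b$ in $\alpha'(b\mid u)n_j(u)$ of the slots labelled $u$, in increasing order of $b$.

**Lemma 1.** *For every output sequence, the agent is well defined and $v_j\in V_j$ for all $j$.*

*Proof.* First, each $V_j$ is convex. This is clear for $V_J$. Suppose $V_j$ is convex, and let $v^1,v^2\in V_{j-1}$ have responses $\alpha^1,\alpha^2$ to a given $Q$. Since $g_j(Q,\cdot)$ is affine, a convex combination of the responses works for the same combination of $v^1,v^2$. So $V_{j-1}$ is convex.

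Now $v_0\in V_0$ by (6). Suppose $v_{j-1}\in V_{j-1}$. Then the responses required in phase $j$ exist by (5). Every block of the phase, with credit $g/M$, satisfies $v_{j-1}+g\in V_j$. For a defended block this is the choice of $\alpha$. For an obeyed block, all earlier blocks were obeyed too, so $v_{j-1}=\sum_{i<j}g_i^\sigma$ and (6) applies. Finally, $v_j$ is the average of these $M$ points of $V_j$. ∎

### Step 3: The test and the stopping time

Let $\mathcal B$ be the set of arm sequences that the agent can play over the slots. Because of the rounding, $|\mathcal B|$ is bounded independently of $n$. Let $r_i$ now denote the reward of slot $i$. For each rival $\lambda$ of the guess $\theta$ and each $b\in\mathcal B$, put
$$\Lambda_{\lambda,b}=\sum_{i\le n_\theta}\log\frac{d\nu_\theta^{a_\theta(u_i)}}{d\nu_\lambda^{b_i}}(r_i),\qquad I_{\lambda,b}=\sum_{i\le n_\theta}d_{\theta\lambda}\big(a_\theta(u_i),b_i\big).$$
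The learner stops and outputs $a^\star(\theta)$ if
$$\Lambda_{\lambda,b}\ge I_{\lambda,b}-n^{2/3}\qquad\text{for all such }\lambda,b.\tag{9}$$

Suppose $\theta$ is the true instance. By the law of large numbers, with probability $1-o(1)$ the guess is $\theta$ and all blocks through slot $n_\theta$ match $\theta$. Given this event, $\Lambda_{\lambda,b}$ has mean $I_{\lambda,b}$ and variance $O(n)$. Chebyshev's inequality and a finite union bound show that (9) holds with probability $1-o(1)$.

By (7), the first attempt then stops within $K\lceil\sqrt n\rceil+G+n_\theta\le cT_\theta\ell$ rounds for small $\delta$. The expected number of further attempts is $o(1)$. This proves both time bounds.

### Step 4: The error probability

Let $\lambda$ be true, and condition on a guess $\theta$ with $(\theta,\lambda)\in\mathcal R$. The inputs for the rest of the attempt are then fixed.

The probability that $k$ independent draws from $p$ have empirical distribution $q$ is at most $e^{-kD(q\|p)}$ [19, Ch. 2]. Hence a given sequence of empirical kernels for the blocks through slot $n_\theta$ has probability at most $e^{-F}$, where
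$$F=\sum_{\text{blocks}}\sum_u n_j(u)\,D\big(\widehat Q(\cdot\mid u)\|W_{x_\theta}\big).$$
There are $n^{O(1)}$ such sequences, and each determines the arms $b$ played through slot $n_\theta$.

Given the outputs, the rewards are independent with laws $\nu_\lambda^{b_i}$, so $e^{\Lambda_{\lambda,b}}$ has mean $1$. By Markov's inequality, (9) has conditional probability at most $\exp(-I_{\lambda,b}+n^{2/3})$.

Now compare $F+I_{\lambda,b}$ with the credits. Its terms are nonnegative, so we may lower each count $n_j(u)$ to $nh_jP_j(u)/M$. An obeyed block then loses at most $1/M$ per slot, by (8). A defended block loses at most $Kd_{\max}/M$ per slot through rounding. Blocks after slot $n_\theta$ have zero credit in coordinate $(\theta,\lambda)$. Lemma 1 therefore gives
$$F+I_{\lambda,b}\ \ge\ n\,(v_J)_{\theta\lambda}-n\zeta\ \ge\ n(1-\zeta).$$

Summing over sequences and guesses, one attempt errs with probability at most
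$$n^{O(1)}\exp\big(-n(1-\zeta)+n^{2/3}\big),\tag{10}$$
which is $o(\delta)$ by (7). Each attempt stops with probability $1-o(1)$, so the total error probability is also $o(\delta)$. ∎

## Appendix B: Proof of Proposition 3

Continue each copy after it stops by sending a fixed symbol. Superscripts indicate copies. Phase $j$ now consists of the rounds $\lfloor cs_{j-1}\ell\rfloor<t\le\lfloor cs_j\ell\rfloor$. In that phase put
$$U_t=(X_t^\theta,A_t^\theta)_{\theta\in\Theta_j},$$
and let $N_j(u)$ count the rounds with $U_t=u$.

### Step 1: Reduction to fixed designs

Choose $\xi>0$ and $c_1,c_2$ with $(1+\xi)c<c_1<c_2<1$. As $P$ ranges over designs on $\Theta_j$, the open sets $\{p:p(u)<(1+\xi)P(u)\text{ for all }u\}$ cover the simplex of distributions on labels. Take a finite subcover for each $j$. For large $\ell$, every outcome then satisfies
$$N_j(u)\le c_1\ell\,h_jP_j(u)\qquad\text{for all }j,u\tag{11}$$
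for one of finitely many tuples $(P_1,\dots,P_J)$, which do not depend on $\delta$.

Fix one such tuple. Let $\mathcal E$ be the event that (11) holds and $\tau_\theta\le cT_\theta\ell$ for all $\theta$. It suffices to show $\Pr(\mathcal E)\to0$.

Since $T$ is infeasible, (6) fails for this tuple. So there are an index $i\ge0$ and a vector $v_i\notin V_i$, where either $i=0$ and $v_0=0$, or $v_i=g_1^\sigma+\dots+g_i^\sigma$ for some $\sigma\in\Theta_i$.

### Step 2: The shadow agent

Take one more copy of the agent, with the same seed. Feed it symbols $Z_t$ and call its arms $B_t$.

In phases $j\le i$, set $Z_t=Y_t^\sigma$. Then $B_t=A_t^\sigma$. Let $Q_j,\alpha_j$ be the obedient kernels for $\sigma$.

At the start of a phase $j>i$, we have $v_{j-1}\notin V_{j-1}$ by induction. By (5), we can choose $Q_j$ such that $v_{j-1}+g_j(Q_j,\alpha)\notin V_j$ for every $\alpha$. During the phase, draw $Z_t\sim Q_j(\cdot\mid U_t)$.

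At the end of that phase, let $\alpha_j(\cdot\mid u)$ be the empirical distribution of $B_t$ over its rounds with $U_t=u$, or a fixed distribution if there are none. Put $v_j=v_{j-1}+g_j(Q_j,\alpha_j)$, which lies outside $V_j$. For each $\delta$ the $v_j$ take finitely many values, so these choices are measurable.

Since $v_J\notin V_J$, the event $\mathcal E$ is the union over $\mathcal R$ of the events
$$\mathcal E_{\theta\lambda}=\mathcal E\cap\{(v_J)_{\theta\lambda}<1\}.$$
Fix $(\theta,\lambda)\in\mathcal R$. Put $n=\lfloor cT_\theta\ell\rfloor$, and write $q_t=Q_j(\cdot\mid U_t)$ for $t$ in phase $j$. Grouping rounds by label and using (11), we obtain on $\mathcal E_{\theta\lambda}$
$$I:=\sum_{t\le n}\Big[D(q_t\|W_{X_t^\theta})+d_{\theta\lambda}(A_t^\theta,B_t)\Big]\le c_1\ell\,(v_J)_{\theta\lambda}<c_1\ell.\tag{12}$$

### Step 3: Change of measure

Order the random draws within a round as follows.

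- In phases $j\le i$, draw $Z_t=Y_t^\sigma$, then the other outputs, then the rewards.
- In phases $j>i$, draw the outputs of all copies, then $Z_t$, then the rewards.

In both cases $q_t$ is determined before $Z_t$ is drawn and is its conditional law. In the first case this holds because $q_t=W_{X_t^\sigma}$.

Define a measure $\Pr'$ on the first $n$ rounds by changing two kernels. Draw $Z_t$ from $W_{X_t^\theta}$, keeping $Y_t^\sigma=Z_t$ in phases $j\le i$. Draw $r_t^\theta$ from $\nu_\lambda^{B_t}$.

Under $\Pr'$, the process $(\omega,X_t^\theta,Z_t,B_t,r_t^\theta)_{t\le n}$ is exactly a run of the protocol on instance $\lambda$. Indeed, $X_t^\theta$ follows the learner's rule, $B_t$ follows the agent's rule, and the outputs and rewards have the required conditional laws. Put
$$\Lambda=\sum_{t\le n}\Big[\log\frac{q_t(Z_t)}{W(Z_t\mid X_t^\theta)}+\log\frac{d\nu_\theta^{A_t^\theta}}{d\nu_\lambda^{B_t}}(r_t^\theta)\Big],$$
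which may be $+\infty$. All other kernels agree, so $\Pr'(\mathcal F)\ge\mathbb E[\mathbf 1_{\mathcal F}\,e^{-\Lambda}]$ for every event $\mathcal F$ determined by the seed and the first $n$ rounds.

Let $\mathcal F$ be the event that copy $\theta$ stops by time $n$, outputs $a^\star(\theta)$, and $\Lambda\le c_2\ell$. Under $\Pr'$ this output is an error, so $\Pr'(\mathcal F)\le\delta$. Therefore
$$\Pr(\mathcal F)\le\delta^{1-c_2}.\tag{13}$$

### Step 4: Concentration and conclusion

Under $\Pr$, each logarithm in $\Lambda$ has conditional mean, given the preceding draws, equal to the corresponding term of $I$. Whenever that mean is finite, the conditional variance is bounded by a constant. For the reward terms this is Assumption 1. For the channel terms, $\sum_yq(y)\log^2\big(q(y)/W_x(y)\big)$ is bounded over all $x$ and all $q\ll W_x$.

Center each term, and replace those with infinite conditional mean by zero. The resulting martingale sum $H$ has $\mathbb E H^2=O(\ell)$, and $\Lambda=I+H$ whenever $I<\infty$.

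On $\mathcal E_{\theta\lambda}$, copy $\theta$ stops by time $n$. So by (12), either it errs, or $H>(c_2-c_1)\ell$, or $\mathcal F$ occurs. By Chebyshev's inequality and (13),
$$\Pr(\mathcal E_{\theta\lambda})\le\delta+O(1/\ell)+\delta^{1-c_2}\to0 .$$
Summing over $\mathcal R$ completes the proof. ∎

## Appendix C: Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

Taking $\sigma=\theta$ in (1) gives $\Gamma(W)\le\Gamma_{\rm clean}$. The channel terms in (1) and (2) are nonnegative. Using the uniform design, and bounding the maximum over $b$ by the average, gives
$$\Gamma(W)\ge K^{-2}\min_{(\theta,\lambda)\in\mathcal R}\sum_ad_{\theta\lambda}(a,a)>0.\tag{14}$$

Let $T_\theta=s$ for all $\theta$, so that $J=1$, and fix a design $P$. The second condition in (6) says $s\Gamma_1(P)\ge1$. The first says
$$\inf_Q\max_\alpha\min_{(\theta,\lambda)\in\mathcal R}g_1(Q,\alpha)_{\theta\lambda}\ge1.$$

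For fixed $Q$, each coordinate is either infinite for all $\alpha$, or finite and affine in $\alpha$. The minimax theorem, applied to the finite coordinates, shows that the max–min equals
$$s\,\min_w\ \mathbb E_P\Big[\sum_\theta w_\theta D\big(Q(\cdot\mid u)\|W_{x_\theta}\big)+\max_b\sum_{(\theta,\lambda)}w_{\theta\lambda}d_{\theta\lambda}(a_\theta,b)\Big].$$
If no coordinate is finite, both expressions are infinite.

Exchange the infima over $Q$ and $w$, and minimize separately for each label. Put $f(y)=\prod_\theta W(y\mid x_\theta)^{w_\theta}$ and $z=\sum_yf(y)$. If $z>0$, then
$$\sum_\theta w_\theta D(q\|W_{x_\theta})=D(q\,\|\,f/z)-\log z,$$
whose minimum over $q$ is $-\log z$. If $z=0$, the left side is always infinite. Hence the first condition in (6) says $s\Gamma_2(P)\ge1$.

The constant vector $s$ is therefore feasible for $s>1/\Gamma(W)$ and infeasible for $s<1/\Gamma(W)$. Proposition 2 gives $\limsup N(\delta,\eta)/\ell\le1/\Gamma(W)$.

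Conversely, suppose $N(\delta,\eta)\le cs\ell$ along a sequence $\delta\to0$, with $c<1$ and $s<1/\Gamma(W)$. By a union bound, the event in Proposition 3 then has probability at least $1-|\Theta|\eta>0$ along that sequence. This is a contradiction. ∎

### B. Proof of Theorem 2

The achievable set is convex, because the seed can select between two protocols. It is closed by a diagonal argument. By Proposition 2, it therefore contains the closed convex hull of the feasible vectors.

Conversely, let $m$ be achievable, and couple the copies as in Proposition 3. The vectors $(\tau_\theta/\ell)_\theta$ have bounded means for small $\delta$. Along a subsequence they converge in law to a random vector $S$, and $\mathbb E S\le m$ by Fatou's lemma.

Let $T$ be infeasible. Proposition 3 and the portmanteau theorem give $\Pr(S_\theta<cT_\theta\text{ for all }\theta)=0$ for each $c<1$, and hence also for $c=1$. Take a union over rational $T$. Almost surely, every rational vector strictly above $S$ is feasible.

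Thus $S+(m-\mathbb E S)$ lies almost surely in the closure of the feasible set. Its mean is $m$, which therefore lies in the closed convex hull. ∎

## Appendix D: Proof of Theorem 3

### Step 1: Upper bound

Assume $L=L(W)<\infty$. By Theorems 1 and 2 and Proposition 2, it suffices to show that $T$ is feasible whenever $T_\theta>L/\gamma_\theta$ for all $\theta$.

Choose full-support distributions $p_\theta$ with $T_\theta\sum_ap_\theta(a)d_{\theta\lambda}(a,a)\ge L$ for every rival $\lambda$. In each phase, use the design with independent coordinates, $x_\theta$ uniform and $a_\theta\sim p_\theta$.

Given a kernel $Q$ in phase 1, let $S$ be the set of $\theta$ whose channel term in (4) is finite. If $|S|>L$, some label assigns to $L+1$ members of $S$ inputs with no common output. For that label, $Q(\cdot\mid u)$ cannot be absolutely continuous with respect to all their rows. Hence $|S|\le L$.

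Coordinates $(\theta,\lambda)$ with $\theta\notin S$ are infinite after phase 1. In every phase $j$, respond with an $\alpha$ satisfying $\alpha(a_\theta\mid u)\ge1/L$ for all $\theta\in S\cap\Theta_j$. Each remaining coordinate then ends at a value of at least $(T_\theta/L)\sum_ap_\theta(a)d_{\theta\lambda}(a,a)\ge1$. So $0\in V_0$.

Since $L<\infty$, there are $x,x',y$ with $W(y\mid x)>0=W(y\mid x')$. The obedient kernel for $\sigma$ therefore has $S=\{\sigma\}$. After any number of obedient phases, continuing to play $a_\sigma$ until $T_\sigma$ brings every coordinate $(\sigma,\lambda)$ to at least $1$. This proves (6).

### Step 2: Lower bound

Fix an integer $k\le L(W)$, a number $\Delta>1$, and $K>k$. For $i=1,\dots,K-1$, let $\theta_i$ and $\lambda_i$ be the unit-variance Gaussian instances with means
$$\theta_i(a)=2\Delta i+\mathbf 1\{a=0\},\qquad\lambda_i(a)=\theta_i(a)+\Delta\mathbf 1\{a=i\}.$$
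Their best arms are $0$ and $i$, respectively. At arm $i$, each of these two instances differs from every other instance by at least $\Delta$. Hence $\gamma_\theta\ge\Delta^2/2$ throughout the class. Also,
$$d_{\theta_i\lambda_i}(a,b)\le\tfrac12+\tfrac{\Delta^2}{2}\mathbf 1\{b=i\}.\tag{15}$$

Let $T$ be feasible, and let $S$ be any set of $k$ indices. In each phase $j$, let $Q(\cdot\mid u)$ be a point mass on an output that is possible from all the inputs $x_{\theta_i}$ with $i\in S$ and $\theta_i\in\Theta_j$. Such an output exists because $k\le L(W)$. Each corresponding channel divergence is at most $\log(1/W_{\min})$, where $W_{\min}$ is the smallest positive entry of $W$.

Since $0\in V_0$, some responses bring all $k$ coordinates $(\theta_i,\lambda_i)$, $i\in S$, to at least $1$. Sum these coordinates and use (15). With $\beta=\frac12+\log(1/W_{\min})$, this gives
$$k\le\big(\Delta^2/2+k\beta\big)\max_{i\in S}T_{\theta_i}.$$

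Thus fewer than $k$ indices have $T_{\theta_i}<s:=k/(\Delta^2/2+k\beta)$. The average of the $T_{\theta_i}$ is consequently at least $s(K-k)/(K-1)$. This linear inequality passes to the closed convex hull, and it also applies to constant feasible vectors. So both $\Pi(W,\Theta)$ and $\Gamma_{\rm clean}/\Gamma(W)$ are at least
$$\frac{k\,\Delta^2/2}{\Delta^2/2+k\beta}\cdot\frac{K-k}{K-1}.$$
This tends to $k$ as $\Delta,K\to\infty$. ∎

## Appendix E: Remaining Proofs

### A. Proof of Corollary 1

A protocol for $\Theta$ is also a protocol for each finite subclass. Applying Theorem 1 to each subclass gives the lower bound.

For the upper bound, compactness keeps the gap between the two largest means bounded away from zero. So $\Gamma(W)>0$ by (14), and sufficiently close instances have the same best arm. Let $H$ bound the difference between any two arm means occurring in $\Theta$.

Fix $s>1/\Gamma(W)$ and $1<c_0<c$. Choose $\xi>0$ so that $c_0(1-4\xi Hs)>1$ and instances within Euclidean distance $2\xi$ share their best arm. Let $\Theta'\subset\Theta$ be a finite $\xi$-net. The constant vector $s$ is feasible for $\Theta'$.

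Run the protocol of App. A for $\Theta'$, replacing the slack $n^{2/3}$ in (9) by $3\xi Hn_\theta$. Each summand of the test is affine in the reward, with slope at most $H$ in absolute value.

Let $\mu\in\Theta$ be the true instance. With probability $1-o(1)$, uniformly in $\mu$, the guess $\theta$ is within $2\xi$ of $\mu$. Couple the Gaussian noises and the channel outputs. The statistics then differ from their values on $\theta$ by at most $2\xi Hn_\theta$. So the test passes with probability $1-o(1)$, again uniformly in $\mu$.

If the guess has a wrong best arm, take $\lambda\in\Theta'$ within $\xi$ of $\mu$. It is a rival of the guess, and the statistics differ from their values on $\lambda$ by at most $\xi Hn_\theta$. The bound (10) becomes
$$n^{O(1)}\exp\big(-n(1-\zeta-4\xi Hs)\big),$$
which is $o(\delta)$ when $M$ is large. Hence $\limsup N(\delta,\eta)/\ell\le cs$ for every $\eta>0$. Let $c\downarrow1$ and $s\downarrow1/\Gamma(W)$. ∎

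### B. Proof of Proposition 1

Here $d_{\theta\lambda}(a,b)$ equals $d$ if exactly one of $a=\theta$ and $b=\lambda$ holds, and equals $0$ otherwise. We show that
$$\lim_{K\to\infty}\Gamma(W)=\max_{0\le p\le1}\min\{pd,\ \kappa+2p(1-p)d\}.\tag{16}$$

*Upper bound.* Given a design, let $\pi$ be the random fraction of $\theta$ with $a_\theta=\theta$, and let $p=\mathbb E\pi$. Averaging the terms of (1) with $\sigma=\theta$ over all pairs $\theta\ne\lambda$ gives
$$\Gamma_1(P)\le d\Big(p+\frac1{K-1}\Big).$$
Averaging those with $\sigma=\lambda$, and using Jensen's inequality, gives
$$\Gamma_1(P)\le\frac K{K-1}\Big(\kappa+2d\,\mathbb E[\pi(1-\pi)]\Big)\le\frac K{K-1}\big(\kappa+2p(1-p)d\big).$$

*Lower bound.* Fix $p\in(0,1)$ and $\kappa'<\kappa$, and take all coordinates of the label independent. Draw the $x_\theta$ from a full-support law whose average pairwise divergence is at least $\kappa'$. Let $a_\theta=\theta$ with probability $p$, and otherwise let $a_\theta$ be uniform on the remaining arms.

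In (1), the terms with $\sigma=\lambda$ are at least $\kappa'+2p(1-p)d$. All other terms are at least $pd\,(1-\frac1{K-1})$. In (2), every $w$ admits an arm $b$ with $\sum_\theta w_{\theta b}\le1/K$. Using this arm gives $\Gamma_2(P)\ge pd\,(1-1/K)$. This proves (16).

If $\kappa\ge d$, the maximum in (16) is $d$. Otherwise it is attained where the two terms cross, at $p=\big(1+\sqrt{1+8\kappa/d}\big)/4$. ∎
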